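\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\f}{{\bf f}}
\newcommand{\bb}{{\bf b}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{On the best isotropic approximation of scattering data from weakly anisotropic media in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neural networks trained on isotropic media have been used to fit the far-field data of anisotropic planar media, and errors were observed especially in the forward directions. We determine how small the misfit can be made by any method when the scatterer is weak. The anisotropic perturbation has a fixed profile and size $\epsilon$, the isotropic competitors have both contrasts at most $\tau$, all are supported in the unit disc, and finitely many frequencies are fixed. Suppose that $\epsilon\to0$, $\tau/\epsilon\to\infty$ and $\tau^2/\epsilon\to s<\infty$. The holomorphic moments of the anisotropy define thresholds $0=s_{-1}\le s_0\le s_1\le\cdots$. For $s_{k-1}<s<s_k$, the least $L^p$ misfit of the full nonlinear data has the exact order $\epsilon N^{-k-1/p}$, where $N=\log(\tau/\epsilon)/\log\log(\tau/\epsilon)$. A fixed fraction of every residual of this order lies within an angle $O(1/N)$ of the forward direction. For generic profiles, every $k$ occurs. If the anisotropy is also H\"older continuous with compact support in the open disc, then the infimum of the misfit is zero for $s>\lim s_k$ and small $\epsilon$. This last threshold is twice the infinitesimal Teichm\"uller norm of the anisotropy.
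\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\B$ be the open unit disc in $\mathbb{R}^2=\mathbb{C}$ and $\mathbb{S}$ the unit circle. A plane wave $u^i(x)=e^{i\omega x\cdot\zeta}$ with frequency $\omega>0$ and direction $\zeta\in\mathbb{S}$ produces a total field $u=u^i+u^s\in H^1_{loc}(\mathbb{R}^2)$ governed by
\begin{equation}\label{eqn:prob}
\nabla\cdot(I+\Gamma)\nabla u+\omega^2(1+\eta)u=0\;\;\mbox{in }\mathbb{R}^2,\qquad
\lim_{|x|\to\infty}|x|^{\frac12}\Big(\frac{\partial u^s}{\partial |x|}-i\omega u^s\Big)=0.
\end{equation}
The real function $\eta$ and the real symmetric matrix $\Gamma$ are bounded, measurable and zero outside $\B$. We write
\[
\Gamma=\begin{bmatrix}\gamma+\re\mu&\im\mu\\ \im\mu&\gamma-\re\mu\end{bmatrix},\qquad
\f=(\gamma,\mu,\eta),\qquad
\|\f\|=\max\big(\||\gamma|+|\mu|\|_{L^\infty},\|\eta\|_{L^\infty}\big),
\]
and call $\f$ a perturbation and the complex function $\mu$ its \emph{anisotropy}. The eigenvalues of $\Gamma$ are $\gamma\pm|\mu|$. The set of isotropic perturbations ($\mu=0$) with $\|\f\|\le\tau$ is denoted by $\I_\tau$.

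Throughout, $\W$ is a fixed nonempty finite set of frequencies. There is $\tau_0\in(0,\frac12)$ such that \eqref{eqn:prob} is uniquely solvable for $\|\f\|\le\tau_0$ and $\omega\in\W$ (see Section \ref{sec:prop}). We normalize the far-field pattern $\Lambda^\omega(\f)$ by
\[
u^s(x)=\frac{e^{i\pi/4}\omega^2}{\sqrt{8\pi\omega}}\,\frac{e^{i\omega|x|}}{\sqrt{|x|}}\,\Lambda^\omega(\f)(\hat x,\zeta)+O(|x|^{-3/2}),\qquad \hat x=x/|x|.
\]
All $L^p$ norms on $\mathbb{S}\times\mathbb{S}$ refer to the uniform probability measure.

Zhou \cite{Zhou} constructed neural networks that recover an isotropic perturbation from data at two frequencies. In \cite[Section 5.5]{Zhou}, a trained network is given the data of an anisotropic medium. Its output is regarded as an isotropic representation of that medium and is judged by how well it reproduces the data. The fit is good for some media, while for others an error remains, especially in forward scattering. To decide how much of such an error a better network could remove, we study the following quantity, which bounds the error of every method with outputs in $\I_\tau$.

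\begin{definition}[Best isotropic misfit]
Fix a perturbation $\f_0=(\gamma_0,\mu_0,\eta_0)$. For small $\epsilon>0$, $0<\tau\le\tau_0$ and $1\le p\le\infty$, let
\[
E_p(\epsilon,\tau)=\inf_{\f\in\I_\tau}\;\max_{\omega\in\W}\;\|\Lambda^\omega(\f)-\Lambda^\omega(\epsilon\f_0)\|_{L^p(\mathbb{S}\times\mathbb{S})}.
\]
\end{definition}

In \cite{Zhou}, the existence of an isotropic representation is inferred from isothermal coordinates \cite{ALP,Sylvester}. Outside the scatterer, however, these coordinates are conformal and in general differ from the identity, so the isotropic perturbation they produce need not have compact support. For the conductivity equation it is known that anisotropic data may have no isotropic representative; see \cite[Proposition 6.2]{DDO} and Alessandrini's example in \cite[Example 4.4]{Rondi}. On the other hand, isotropic coefficients of sufficiently large contrast approximate any anisotropic one in the sense of homogenization \cite{MarinoSpagnolo}. The resulting convergence of the data is studied in \cite{FKR,Rondi} and is used for approximate cloaking in \cite{GKLU}. Kolehmainen, Lassas and Ola \cite{KLO} found the least anisotropic conductivity with given boundary data by means of Teichm\"uller maps. Together, these works suggest that the misfit vanishes above a contrast threshold of Teichm\"uller type. We know of no earlier result on its size below the threshold, or on where the residual is located.

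We answer these questions for weak scatterers, the regime on which the architecture in \cite{Zhou} is based. The data in the definition of $E_p$ are not linearized, and their nonlinearity turns out to matter. Let $\tau=\tau(\epsilon)$ satisfy
\begin{equation}\label{eqn:regime}
M:=\frac{\tau}{\epsilon}\to\infty\quad\mbox{and}\quad\frac{\tau^2}{\epsilon}\to s\in[0,\infty)\quad\mbox{as }\epsilon\to0,\qquad\mbox{and set}\quad N:=\frac{\log M}{\log\log M}.
\end{equation}
Then $\tau=O(1/M)$ and $N\log N\sim\log M$. We define the moments $m_l(\mu)=\int_\B\mu(y)y^l\dd y$, $l\ge0$, where $y\in\mathbb{C}$ and ${\rm d}y$ is area measure, and the thresholds
\begin{equation}\label{eqn:sk}
s_k=2\max\Big\{\Big|\int_\B\mu_0\,q\dd y\Big|:\ q\in\mathbb{C}[y],\ \deg q\le k,\ \|q\|_{L^1(\B)}=1\Big\},\qquad s_{-1}=0.
\end{equation}
Thus $s_0=\frac2\pi|m_0(\mu_0)|$, and $s_k$ increases to a limit $s_\infty\le2\|\mu_0\|_{L^\infty}$. The number $s_\infty/2$ is the infinitesimal Teichm\"uller norm of $\mu_0$ on $\B$ \cite{GardinerLakic}. The main result (Theorem \ref{thm:main}) states that, under \eqref{eqn:regime},
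\begin{equation}\label{eqn:stair}
E_p(\epsilon,\tau)\asymp\epsilon\,\bigg(\frac{\log\log(\tau/\epsilon)}{\log(\tau/\epsilon)}\bigg)^{k+\frac1p}\qquad\mbox{if }\;s_{k-1}<s<s_k.
\end{equation}
The same holds if $s=0$ and $m_k(\mu_0)$ is the first nonzero moment. If $\mu_0$ is H\"older continuous with compact support in $\B$ and $s>s_\infty$, then $E_p=0$ for small $\epsilon$.

For generic $\mu_0$ all thresholds are distinct (Proposition \ref{prop:generic}), so the exponent climbs an infinite staircase while $\tau/\sqrt\epsilon$ runs through a bounded interval. Neither the thresholds nor the exponents depend on the frequencies or on their number. In the range of \eqref{eqn:stair}, every residual of optimal order has a fixed fraction of its norm where $|\hat x-\zeta|=O(1/N)$ (Corollary \ref{cor:forward}). On the first step we also find the exact constants for $p=\infty$ and, at a single frequency, for $p=2$ (Theorem \ref{thm:const}).

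Two mechanisms lie behind \eqref{eqn:stair}. First, the moment $m_l$ is encoded in an $l$th derivative of the Born data at $\hat x=\zeta$ that vanishes for all isotropic media. An isotropic perturbation $M$ times larger than the target can confine the discrepancy to an angle $1/N$, but no further. This rests on the rapid decay of the angular Fourier coefficients of the data, a familiar source of instability \cite{ColtonKress,Mandache}, and on classical arguments of Bernstein and Jackson type \cite{DeVoreLorentz}. Second, the quadratic term of the Born series can create an anisotropy of size up to $\tau^2/2$ and so cancel the first few moments. This is the small amplitude homogenization effect of Tartar \cite{Tartar}. The lower bound shows that no isotropic medium does better than the combination of the two.

Section \ref{sec:prop} analyzes the first two terms of the Born series. Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:upper} constructs matching isotropic media. Section \ref{sec:sharp} collects the sharp results, their consequence for neural networks and some examples, and Section \ref{sec:conc} lists what remains open. Three auxiliary estimates are proved in the appendix. Functions on $\B$ are extended by zero, $\hat g(\xi)=\int g(y)e^{-i\xi\cdot y}\dd y$, and $O(N^{-\infty})$ means $O(N^{-J})$ for every $J$.

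\section{Properties of the forward operator}\label{sec:prop}

In this section we fix $\omega\in\W$ and omit it from the notation. Let $\mathcal{H}=L^2(\B;\mathbb{C}^3)$ with the bilinear pairing $\langle X,Y\rangle=\int_\B X\cdot Y\dd y$, and let $G(x)=\frac i4H_0^{(1)}(\omega|x|)$. For $X=(X_0,X')\in\mathcal{H}$, with $X_0$ scalar, define
\[
\K X=(v,\omega^{-1}\nabla v)|_\B,\qquad v=G*(\omega^2X_0-\omega\nabla\cdot X').
\]
Let $\Pi$ be the matrix Fourier multiplier with symbol $\xi\xi^T/|\xi|^2$, followed by restriction to $\B$. Since $G(x)+\frac1{2\pi}J_0(\omega|x|)\log|x|$ is smooth, the operator $\K-{\rm diag}(0,\Pi)$ has a weakly singular kernel and is compact. In particular, $\K$ is bounded. We choose $\tau_0$ so that $\tau_0\|\K\|\le\frac12$ for all $\omega\in\W$.

Let $V_\f$ be multiplication by the symmetric matrix ${\rm diag}(\eta,-\Gamma)$, so that $\|V_\f\|=\|\f\|$, and put $U_\zeta(y)=(1,i\zeta)e^{i\omega\zeta\cdot y}$. Problem \eqref{eqn:prob} is equivalent to the Lippmann--Schwinger equation for $U=(u,\omega^{-1}\nabla u)|_\B$, and the asymptotics of $G$ give the far field:
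\begin{equation}\label{eqn:LS}
U=U_\zeta+\K V_\f U,\qquad \Lambda(\f)(\hat x,\zeta)=\langle U_{-\hat x},V_\f U\rangle.
\end{equation}
For a bounded operator $T$ on $\mathcal{H}$, write $[T](\hat x,\zeta)=\langle U_{-\hat x},TU_\zeta\rangle$. Every $C^j$ norm of $[T]$ is at most $C_j\|T\|$. Hence, for a bounded sequence $T_j$, pointwise convergence of $[T_j]$ implies convergence in $C^\infty(\mathbb{S}\times\mathbb{S})$. For $\|\f\|\le\tau_0$, the Neumann series yields, in every $C^j$ norm,
\begin{equation}\label{eqn:born}
\Lambda(\f)=[V_\f(I-\K V_\f)^{-1}]=F(\f)+Q(\f,\f)+O(\|\f\|^3),
\end{equation}
where $F(\f)=[V_\f]$ and $Q(\f,\f')=[V_\f\K V_{\f'}]$.

We use the angular variables
\[
\hat x=e^{i(\theta+\phi)},\qquad\zeta=e^{i(\theta-\phi)},\qquad\xi:=\omega(\hat x-\zeta)=2i\omega e^{i\theta}\sin\phi.
\]
The map $(\theta,\phi)\mapsto(\hat x,\zeta)$ is a two-to-one homomorphism of the torus, so it preserves the uniform probability measure. The line $\phi=0$ covers the forward directions $\hat x=\zeta$. For $l\ge0$, set
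\[
\ell_l(W)=\frac1{2\pi}\int_0^{2\pi}e^{i(l+2)\theta}\,\partial_\phi^lW(\theta,0)\dd\theta.
\]
The first proposition shows that, on Born data, these functionals see only the anisotropy.

\begin{prop}\label{prop:F}
For every perturbation $\f=(\gamma,\mu,\eta)$ and every $l\ge0$,
\begin{align}
F(\f)&=\hat\eta(\xi)-\Big(1-\frac{|\xi|^2}{2\omega^2}\Big)\hat\gamma(\xi)+\frac12\Big(\frac{\bar\xi}{\xi}\,\hat\mu(\xi)+\frac{\xi}{\bar\xi}\,\overline{\hat\mu(-\xi)}\Big)\qquad(\xi\neq0),\label{eqn:Fxi}\\
F(\f)(\theta,0)&=\int_\B(\eta-\gamma)\dd y-\re\big(m_0(\mu)e^{-2i\theta}\big),\label{eqn:Ffwd}\\
\ell_l(F(\f))&=-\tfrac12(-\omega)^l\,m_l(\mu).\label{eqn:Fmom}
\end{align}
\end{prop}

\begin{proof}
By definition, $F(\f)=\int_\B(\eta-\hat x\cdot\Gamma\zeta)e^{-i\xi\cdot y}\dd y$. In complex notation $\Gamma\zeta=\gamma\zeta+\mu\bar\zeta$, and therefore
\[
F(\f)=\int_\B\Big(\eta-\gamma\cos2\phi-\tfrac12\mu e^{-2i\theta}-\tfrac12\bar\mu e^{2i\theta}\Big)\exp\big(-\omega(ye^{-i\theta}-\bar ye^{i\theta})\sin\phi\big)\dd y.
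\]
Setting $\phi=0$ gives \eqref{eqn:Ffwd}. The identities $\cos2\phi=1-|\xi|^2/(2\omega^2)$ and $e^{2i\theta}=-\xi/\bar\xi$ give \eqref{eqn:Fxi}. At $\phi=0$, the $j$th $\phi$-derivative of the exponential is a trigonometric polynomial in $\theta$ of degree at most $j$, in which $e^{-ij\theta}$ has the coefficient $(-\omega y)^j$. Thus the only term of $\partial^l_\phi F(\f)(\theta,0)$ containing $e^{-i(l+2)\theta}$ comes from $-\frac12\mu e^{-2i\theta}$ with $j=l$. This proves \eqref{eqn:Fmom}.
\end{proof}

Next we bound the anisotropy that the quadratic term can create. Step (ii) below is Tartar's H-measure computation \cite{Tartar}, written out for the present operator. Step (i) allows us to work at one frequency, where $F$ is not injective on isotropic perturbations.

\begin{prop}\label{prop:Q}
Let $\bb_j=(b_j,0,b_j')\in\I_1$ converge weakly-$*$ in $L^\infty$ to $\bb=(b,0,b')$, and suppose that $F(\bb)=0$. Then there is a perturbation $\f_*=(\gamma_*,\mu_*,\eta_*)$ with $\|\mu_*\|_{L^\infty}\le\frac12$ such that, along a subsequence, $Q(\bb_j,\bb_j)\to F(\f_*)$ in $C^\infty(\mathbb{S}\times\mathbb{S})$.
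\end{prop}

\begin{proof}
\textbf{(i)} We first treat $Q(\bb,\bb)$. By \eqref{eqn:Fxi}, the Fourier transform of the compactly supported distribution $b'-b-\Delta b/(2\omega^2)$ vanishes on a disc. Hence $\Delta b=2\omega^2(b'-b)$ in $\mathbb{R}^2$. Thus $\Delta b$ is bounded, $b\in W^{2,q}(\mathbb{R}^2)$ for all $1<q<\infty$, and $\nabla b$ is bounded.

For small real $t$, put $a=1+tb$. The Liouville substitution $u\mapsto\sqrt a\,u$ leaves the field outside $\B$ unchanged and shows that $\Lambda(t\bb)=\Lambda(0,0,\eta_t)$, where
\[
\eta_t=\frac{1+tb'}{a}-1-\frac{\Delta\sqrt a}{\omega^2\sqrt a}
=\frac ta\Big(b'-b-\frac{\Delta b}{2\omega^2}\Big)+\frac{t^2|\nabla b|^2}{4\omega^2a^2}
=\frac{t^2|\nabla b|^2}{4\omega^2a^2}.
\]
Comparing the terms of order $t^2$ in \eqref{eqn:born}, we obtain $Q(\bb,\bb)=F(0,0,\eta_*)$ with $\eta_*=|\nabla b|^2/(4\omega^2)$.

\medskip\noindent\textbf{(ii)} Put ${\bf r}_j=\bb_j-\bb$ and $\beta_j=b_j-b$. The operators $V_{{\bf r}_j}$ tend to zero weakly, so $Q(\bb,{\bf r}_j)$ and $Q({\bf r}_j,\bb)$ tend to zero pointwise. Since $V_{{\bf r}_j}U_\zeta\rightharpoonup0$ and $\K-{\rm diag}(0,\Pi)$ is compact,
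\[
Q({\bf r}_j,{\bf r}_j)(\hat x,\zeta)=\int_\B\beta_je^{-i\omega\hat x\cdot y}\;\hat x\cdot\Pi\big(\beta_je^{i\omega\zeta\cdot y}\zeta\big)\dd y+o(1).
\]
The commutator of $\Pi$ with a smooth function has a kernel of size $O(|x-y|^{-1})$ and is compact on $L^2(\B)$. We may therefore move $e^{i\omega\zeta\cdot y}$ outside $\Pi$ at the cost of another $o(1)$.

Let $\Pi\beta_j$ be the real symmetric matrix obtained by applying each entry of $\Pi$ to $\beta_j$. The products $\beta_j\,\Pi\beta_j$ are bounded in $L^2(\B)$, so a subsequence has a weak limit $S$, and
\[
Q({\bf r}_j,{\bf r}_j)(\hat x,\zeta)\to\int_\B\hat x\cdot S\zeta\;e^{-i\xi\cdot y}\dd y.
\]
For real $\chi\in C_c^\infty(\B)$ and $e\in\mathbb{R}^2$, the same commutator argument gives
\[
\int_\B\chi^2\,e\cdot Se\dd y=\lim_{j\to\infty}\int_\B(\chi\beta_je)\cdot\Pi(\chi\beta_je)\dd y\ge0.
\]
Moreover, ${\rm tr}\,S$ is the weak limit of $\beta_j^2\le1-2b_jb+b^2$, so that ${\rm tr}\,S\le1-b^2\le1$. The eigenvalues of $S$ thus lie in $[0,1]$ almost everywhere. Let $\gamma_*$ and $\mu_*$ correspond to the matrix $-S$. Then $|\mu_*|$, which is half the difference of the eigenvalues, is at most $\frac12$. Adding the four parts of $Q(\bb_j,\bb_j)$ gives convergence to $F(\f_*)$ pointwise, and hence in $C^\infty$.
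\end{proof}

\section{Lower bounds for isotropic reconstructions}\label{sec:lower}

From now on \eqref{eqn:regime} is assumed. For a family $\f_\epsilon\in\I_\tau$ and $\omega\in\W$, we define the normalized residual and a weight by
\[
W=W^\omega_\epsilon=\epsilon^{-1}\big(\Lambda^\omega(\f_\epsilon)-\Lambda^\omega(\epsilon\f_0)\big),\qquad
w_N(\hat x,\zeta)=(1+N|\hat x-\zeta|)^{-1}.
\]
By \eqref{eqn:born}, $W=[T]$ with $\|T\|\le3M$ for small $\epsilon$. Since $w_N\le1$ and $\|w_N^2\|_{L^1}\le C/N$, we also have
\begin{equation}\label{eqn:weight}
\|w_N^2\|_{L^p}\le CN^{-1/p},\qquad1\le p\le\infty.
\end{equation}

\begin{lemma}\label{lem:dich}
Let $\f_\epsilon\in\I_\tau$ and $\omega\in\W$. Every sequence $\epsilon\to0$ has a subsequence along which one of the following holds.
\begin{enumerate}
\item[(a)] $\|W\|_{L^1}\ge cM$ for some $c>0$.
\item[(b)] There are $\nu\in L^\infty(\B)$ with $\|\nu\|_{L^\infty}\le s/2$ and numbers $\kappa_\epsilon\in\mathbb{C}$ such that, for all $l\ge0$ and uniformly in $\theta$,
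\[
\ell_l(W)\to\tfrac12(-\omega)^lm_l(\mu_0-\nu),\qquad
W(\theta,0)=\kappa_\epsilon+\re\big(m_0(\mu_0-\nu)e^{-2i\theta}\big)+o(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\f_\epsilon=\tau\bb_\epsilon$ and pass to a subsequence along which $\bb_\epsilon\in\I_1$ has a weak-$*$ limit $\bb$. Since $\tau^3/\epsilon\to0$, expansion \eqref{eqn:born} gives
\begin{equation}\label{eqn:Wexp}
W=MF(\bb_\epsilon)+s\,Q(\bb_\epsilon,\bb_\epsilon)-F(\f_0)+o(1)\quad\mbox{in }C^\infty.
\end{equation}
In particular, $W/M\to F(\bb)$ uniformly, and (a) holds if $F(\bb)\neq0$. Otherwise Proposition \ref{prop:Q} shows that, along a further subsequence, $W-MF(\bb_\epsilon)\to F(s\f_*-\f_0)$ in $C^\infty$. By Proposition \ref{prop:F}, the isotropic term $MF(\bb_\epsilon)$ is annihilated by every $\ell_l$ and is constant on $\phi=0$. Applying the same proposition to the limit gives (b) with $\nu=s\mu_*$.
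\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
Assume \eqref{eqn:regime}, and let $k\ge0$ satisfy $s<s_k$. Let $\omega\in\W$ and $J\ge2$. Then every family $\f_\epsilon\in\I_\tau$ satisfies
\begin{equation}\label{eqn:lowerw}
\liminf_{\epsilon\to0}N^{k+1}\|w_N^JW^\omega_\epsilon\|_{L^1}\ge c\,(s_k-s),
\end{equation}
where $c>0$ depends only on $k$, $J$ and $\omega$. Moreover, with $c'>0$ depending only on $k$ and $\omega$,
\begin{equation}\label{eqn:lowerp}
\liminf_{\epsilon\to0}N^{k+1/p}\|W^\omega_\epsilon\|_{L^p}\ge c'(s_k-s),\qquad1\le p\le\infty.
\end{equation}
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:dich} to a sequence that realizes the lower limit in \eqref{eqn:lowerw}. In case (a), $\|w_N^JW\|_{L^1}\ge cM(1+2N)^{-J}\to\infty$.

In case (b), let $q=\sum_{l\le k}q_ly^l$ be a maximizer in \eqref{eqn:sk}. Then
\[
\Big|\sum_{l=0}^kq_l\,m_l(\mu_0-\nu)\Big|=\Big|\int_\B(\mu_0-\nu)q\dd y\Big|\ge\frac{s_k-s}2.
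\]
As $\|q\|_{L^1(\B)}=1$, the sum $\sum|q_l|$ is bounded by a constant $C_k$. Hence $|m_l(\mu_0-\nu)|\ge(s_k-s)/(2C_k)$ for some $l\le k$. For this $l$, Lemma \ref{lem:bern} yields
\[
\tfrac12\omega^l|m_l(\mu_0-\nu)|=|\ell_l(W)|+o(1)\le CN^{l+1}\|w_N^JW\|_{L^1}+o(1).
\]
This proves \eqref{eqn:lowerw}. By H\"older's inequality and \eqref{eqn:weight}, $\|w_N^2W\|_{L^1}\le CN^{-1+1/p}\|W\|_{L^p}$, and \eqref{eqn:lowerp} follows.
\end{proof}

The weight in \eqref{eqn:lowerw} also locates the error.

\begin{cor}\label{cor:forward}
In the setting of Theorem \ref{thm:lower}, suppose that $\|W\|_{L^p}=O(N^{-k-1/p})$. Then there are $A,c>0$ such that, for all small $\epsilon$,
\[
\|W\|_{L^p(\{|\hat x-\zeta|\le A/N\})}\ge c\,\|W\|_{L^p(\mathbb{S}\times\mathbb{S})}.
\]
\end{cor}

\begin{proof}
Where $|\hat x-\zeta|>A/N$ we have $w_N\le1/A$. By H\"older's inequality and \eqref{eqn:weight}, this region contributes at most $CA^{-1}N^{-k-1}$ to $\|w_N^3W\|_{L^1}$. For large $A$, \eqref{eqn:lowerw} shows that its complement contributes at least $cN^{-k-1}$. By H\"older's inequality again, the $L^p$ norm of $W$ on the complement is at least $cN^{-k-1/p}$.
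\end{proof}

\section{Construction of matching isotropic media}\label{sec:upper}

We split the anisotropy as $\mu_0=\nu+\sigma$. The part $\nu$ is produced by fine layers. The part $\sigma$, whose first moments vanish, is imitated by a scalar perturbation.

\subsection{Laminates and moments}

We recall the lamination formula of homogenization theory \cite{MuratTartar}, \cite[Chapter 1]{Allaire}. Let $\mathcal{O}$ be a bounded open set, $e\in\mathbb{S}$, $0\le\beta<\alpha$ and $a_j(x)=\alpha+\beta\,{\rm sign}\sin(jx\cdot e)$. If $u_j\rightharpoonup u$ in $H^1(\mathcal{O})$ and $\nabla\cdot a_j\nabla u_j$ is bounded in $L^2(\mathcal{O})$, then $a_j\nabla u_j\rightharpoonup A\nabla u$ in $L^2(\mathcal{O})$. Here $A$ has the eigenvalue $\alpha-\beta^2/\alpha$ in the direction $e$ and the eigenvalue $\alpha$ in the perpendicular direction. The next lemma is the standard consequence, with the contrast made explicit.

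\begin{lemma}\label{lem:lam}
Let $\f=(\gamma,\mu,\eta)$ satisfy
\begin{equation}\label{eqn:lam}
\|\f\|+\big(2(1+\|\f\|)\|\mu\|_{L^\infty}\big)^{1/2}\le\tau\le\tau_0.
\end{equation}
Then there are $\f_j\in\I_\tau$ such that $\Lambda^\omega(\f_j)\to\Lambda^\omega(\f)$ uniformly for every $\omega\in\W$.
\end{lemma}

\begin{proof}
Cut $\B$ into pieces by a dyadic grid and replace $\Gamma$ by its average on each piece. This preserves \eqref{eqn:lam}. As the grid is refined, the averages converge boundedly almost everywhere. The multiplication operators then converge strongly, and the data converge by \eqref{eqn:born}. So we may assume that $\Gamma$ is constant on each of finitely many open pieces.

On each piece, let $\alpha=1+\gamma+|\mu|$ and $\beta=(2\alpha|\mu|)^{1/2}$, and let $e$ be a unit eigenvector of $\Gamma$ for the eigenvalue $\gamma-|\mu|$. Then $A=I+\Gamma$. By \eqref{eqn:lam}, the resulting perturbations $\f_j=(a_j-1,0,\eta)$ belong to $\I_\tau$.

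Fix $\omega$ and $\zeta$. The solutions $U_j=(u_j,\omega^{-1}\nabla u_j)$ of \eqref{eqn:LS} are bounded in $\mathcal{H}$, and $\nabla\cdot a_j\nabla u_j=-\omega^2(1+\eta)u_j$. If $U_j\rightharpoonup U$ along a subsequence, the lamination formula gives $V_{\f_j}U_j\rightharpoonup V_\f U$. Passing to the limit in \eqref{eqn:LS} identifies $U$ with the unique solution for $\f$. Therefore $\Lambda^\omega(\f_j)\to\Lambda^\omega(\f)$ pointwise along the whole sequence, and hence uniformly.
\end{proof}

The thresholds enter the construction through duality.

\begin{lemma}\label{lem:HB}
{\rm(i)} For every $k\ge-1$ there is $\nu\in L^\infty(\B)$ with $\|\nu\|_{L^\infty}=s_k/2$ and $m_l(\nu)=m_l(\mu_0)$ for $0\le l\le k$.

{\rm(ii)} If $\mu_0$ has compact support in $\B$ and $s>s_\infty$, there is $\nu\in C_c^\infty(\B)$ with $\|\nu\|_{L^\infty}<s/2$ and $m_l(\nu)=m_l(\mu_0)$ for all $l\ge0$.
\end{lemma}

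\begin{proof}
Part (i) is the Hahn--Banach theorem in $L^1(\B)$, with $\nu=0$ for $k=-1$. For (ii), let $\B_R$ be the concentric disc of radius $R<1$, with $R$ close to $1$. For $q\in\mathbb{C}[y]$ put $q_R(y)=q(Ry)$. Then $\|q_R\|_{L^1(\B)}=R^{-2}\|q\|_{L^1(\B_R)}$. Cauchy's estimates give $|q-q_R|\le C(1-R)\|q\|_{L^1(\B_R)}$ on the support of $\mu_0$, with $C$ independent of $q$ and $R$. Hence
\[
\Big|\int_\B\mu_0\,q\dd y\Big|\le\Big(\frac{s_\infty}{2R^2}+C(1-R)\|\mu_0\|_{L^1}\Big)\|q\|_{L^1(\B_R)}.
\]
Choose $R$ so that the factor in parentheses is less than $s/2$. The Hahn--Banach theorem in $L^1(\B_R)$ gives a function supported in $\overline{\B_R}$ with the required bound and moments. Convolve it with a nonnegative radial mollifier of radius less than $1-R$. This keeps the bound and, by the mean value property, all the moments.
\end{proof}

\subsection{Contrasts below the last threshold}

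Let $\rho=2\max\W$, so that $|\xi|\le\rho$ for all the data. Let $D_n$ be the even polynomial of degree $2n$ defined by
\begin{equation}\label{eqn:Dn}
D_n(\sin t)=\frac{\sin(2n+1)t}{(2n+1)\sin t},\qquad\mbox{and put}\qquad
H_\sigma(t)=\sum_{l\ge0}\frac{|m_l(\sigma)|}{l!}\Big(\frac t2\Big)^l.
\end{equation}
Then $D_n(0)=1$ and $|D_n(t)|\le\min\{1,((2n+1)|t|)^{-1}\}$ on $[-1,1]$.

\begin{prop}\label{prop:constr}
Assume \eqref{eqn:regime}. Let $\nu\in L^\infty(\B)$ satisfy $\nu=0$ or $\|\nu\|_{L^\infty}<s/2$, and put $\sigma=\mu_0-\nu$. Fix an integer $r\ge1$ and $\delta\in(0,1)$, and let $n=\lfloor(1-\delta)N/(2r)\rfloor$. Then for small $\epsilon$ there is $\f_\epsilon\in\I_\tau$ such that, for all $\omega\in\W$ and uniformly on $\mathbb{S}\times\mathbb{S}$,
\[
|W^\omega_\epsilon|\le H_\sigma(|\xi|)\,|D_n(|\xi|/\rho)|^r+O(N^{-\infty}).
\]
\end{prop}

\begin{proof}
Let $g_n$ be the real function of Lemma \ref{lem:approx}. Since $2rn\log n\sim(1-\delta)\log M$, we have $\|g_n\|_{L^\infty}\le M^{1-\delta/2}$ for small $\epsilon$. The perturbation
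\[
\f'=\epsilon\,(\gamma_0,\nu,\eta_0+g_n)
\]
therefore satisfies $\|\f'\|=O(\tau M^{-\delta/2})$. By \eqref{eqn:born} and $\tau^2=O(\epsilon)$,
\[
\epsilon^{-1}\big(\Lambda^\omega(\f')-\Lambda^\omega(\epsilon\f_0)\big)=F^\omega(0,0,g_n)-F^\omega(0,\sigma,0)+O(M^{-\delta}).
\]
This obeys the asserted bound, by Lemma \ref{lem:approx} and because $M^{-\delta}=O(N^{-\infty})$.

It remains to make $\f'$ isotropic. We have $\|\f'\|=o(\tau)$, and $2\epsilon\|\nu\|_{L^\infty}/\tau^2$ is either zero or tends to $2\|\nu\|_{L^\infty}/s<1$. So $\f'$ satisfies \eqref{eqn:lam} for small $\epsilon$. Lemma \ref{lem:lam} provides $\f_\epsilon\in\I_\tau$ whose data differ from those of $\f'$ by at most $\epsilon/M$.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
Assume \eqref{eqn:regime}, and let $k\ge0$ satisfy $s_{k-1}<s$ or $s_{k-1}=0$. For every integer $J\ge2$ there are $C>0$ and $\f_\epsilon\in\I_\tau$ such that, for small $\epsilon$ and all $\omega\in\W$,
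\[
|W^\omega_\epsilon(\hat x,\zeta)|\le CN^{-k}(1+N|\hat x-\zeta|)^{-J}.
\]
In particular, $E_p(\epsilon,\tau)\le C\epsilon N^{-k-1/p}$ for $1\le p\le\infty$.
\end{theorem}

\begin{proof}
Take $\nu$ from Lemma \ref{lem:HB}(i) with $k-1$ in place of $k$, and apply Proposition \ref{prop:constr} with $r=k+J$ and $\delta=\frac12$. The moments of $\sigma$ of order less than $k$ vanish, so $H_\sigma(|\xi|)\le C|\xi|^k$. Since $n\asymp N$, we have $|D_n(|\xi|/\rho)|\le Cw_N$. The pointwise bound now follows from $|\xi|w_N\le C/N$ and $w_N\ge(1+2N)^{-1}$. The bound for $E_p$ follows from \eqref{eqn:weight}.
\end{proof}

\subsection{Contrasts above the last threshold}

When all moments of $\sigma$ vanish, a change of variables removes $\sigma$ without altering the data. Recall that if $\Phi$ is an orientation-preserving bi-Lipschitz homeomorphism of $\mathbb{R}^2$ equal to the identity outside $\B$, then the coefficients $(I+\Gamma,1+\eta)$ and
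\begin{equation}\label{eqn:push}
\Big(\frac{D\Phi\,(I+\Gamma)\,D\Phi^T}{\det D\Phi},\ \frac{1+\eta}{\det D\Phi}\Big)\circ\Phi^{-1}
\end{equation}
have the same far field. This follows by substituting $u\circ\Phi^{-1}$ in the weak form of \eqref{eqn:prob}.

\begin{theorem}\label{thm:zero}
Assume \eqref{eqn:regime}, and let $\mu_0$ be H\"older continuous with compact support in $\B$. If $s>s_\infty$ or $s_\infty=0$, then $E_p(\epsilon,\tau)=0$ for all small $\epsilon$ and all $1\le p\le\infty$.
\end{theorem}

\begin{proof}
Take $\nu=0$ if $s_\infty=0$, and otherwise take $\nu$ from Lemma \ref{lem:HB}(ii). Then $\sigma=\mu_0-\nu$ is H\"older continuous, has compact support in $\B$, and has only zero moments. Its Cauchy transform
\[
v(z)=\frac1\pi\int_\B\frac{\sigma(y)}{z-y}\dd y
\]
is of class $C^1$ and satisfies $\bar\partial v=\sigma$ \cite[Chapter 4]{AIM}. For $|z|\ge1$ we have $v(z)=\pi^{-1}\sum_lm_l(\sigma)z^{-l-1}=0$. So for small $\epsilon$, the map $\Phi={\rm id}-\frac\epsilon2v$ is a diffeomorphism equal to the identity outside $\B$.

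Let $\f'$ be obtained from $\epsilon\f_0$ by \eqref{eqn:push}, and let $\Gamma_0$ be the matrix of $\f_0$. In $L^\infty$,
\[
\frac{D\Phi\,(I+\epsilon\Gamma_0)\,D\Phi^T}{\det D\Phi}=I+\epsilon\Gamma_0-\frac\epsilon2\big(Dv+Dv^T-(\nabla\cdot v)I\big)+O(\epsilon^2).
\]
With $v=v_1+iv_2$, the matrix in parentheses has the anisotropy
\[
\partial_1v_1-\partial_2v_2+i(\partial_1v_2+\partial_2v_1)=2\bar\partial v=2\sigma.
\]
Thus $\|\f'\|=O(\epsilon)$, and the anisotropy of $\f'$ is $\epsilon\,\nu\circ\Phi^{-1}+O(\epsilon^2)$. The left-hand side of \eqref{eqn:lam} for $\f'$ is then at most $(2\epsilon\|\nu\|_{L^\infty})^{1/2}+O(\epsilon)$, which is less than $\tau$ for small $\epsilon$. Since $\Lambda^\omega(\f')=\Lambda^\omega(\epsilon\f_0)$, Lemma \ref{lem:lam} gives the claim.
\end{proof}

\section{Sharp rates and their consequences}\label{sec:sharp}

\subsection{The best isotropic misfit}

We can now state the main result.

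\begin{theorem}\label{thm:main}
Let $\f_0$ be any perturbation, $\W$ a nonempty finite set of frequencies and $1\le p\le\infty$.
\begin{enumerate}
\item[(i)] Assume \eqref{eqn:regime}, and let $k\ge0$ satisfy $s_{k-1}<s<s_k$ or $0=s_{k-1}=s<s_k$. Then there are $c,C>0$ such that, for all small $\epsilon$,
\[
c\,\epsilon N^{-k-1/p}\le E_p(\epsilon,\tau)\le C\,\epsilon N^{-k-1/p}.
\]
\item[(ii)] Let $\mu_0$ be H\"older continuous with compact support in $\B$, and put $\tau_*(\epsilon)=\inf\{\tau\in(0,\tau_0]:E_p(\epsilon,\tau)=0\}$. Then $\tau_*(\epsilon)^2/\epsilon\to s_\infty$ as $\epsilon\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), apply Theorem \ref{thm:lower} to a family whose misfit is within $\epsilon/M$ of the infimum, and use Theorem \ref{thm:upper}. For (ii), take $\tau=\sqrt{s\epsilon}$ with $s>0$. If $s>s_\infty$, then $E_p=0$ for small $\epsilon$ by Theorem \ref{thm:zero}. If $s<s_\infty$, then $s<s_k$ for some $k$, and Theorem \ref{thm:lower} gives $E_p>0$ for small $\epsilon$ as in (i). The claim follows because $E_p$ is nonincreasing in $\tau$.
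\end{proof}

On the first step, the two bounds meet with the same constant.

\begin{theorem}\label{thm:const}
Assume \eqref{eqn:regime}, and put $d_s=\max\{|\int_\B\mu_0\dd y|-\pi s/2,\,0\}$. Then
\[
\lim_{\epsilon\to0}\frac{E_\infty(\epsilon,\tau)}{\epsilon}=d_s.
\]
If $\W$ consists of a single frequency, then also $\displaystyle\lim_{\epsilon\to0}\sqrt{2N}\,E_2(\epsilon,\tau)/\epsilon=d_s$.
\end{theorem}

\begin{proof}
For the lower bounds, apply Lemma \ref{lem:dich} to an arbitrary family $\f_\epsilon\in\I_\tau$. In case (a), $\|W\|_{L^1}\to\infty$ and there is nothing to prove. In case (b), $|m_0(\mu_0-\nu)|\ge d_s$, and
\[
\|W\|_{L^\infty}\ge\tfrac12\max_\theta|W(\theta,0)-W(\theta+\tfrac\pi2,0)|\ge d_s-o(1).
\]
Next let $Z_\pm(\phi)=\frac1{2\pi}\int_0^{2\pi}e^{\pm2i\theta}W(\theta,\phi)\dd\theta$, so that $|Z_\pm(0)|\ge d_s/2-o(1)$. Since $W(\theta+\pi,\phi+\pi)=W(\theta,\phi)$, the functions $Z_\pm$ contain only even Fourier modes. For any $\delta>0$, \eqref{eqn:tail} and the Cauchy--Schwarz inequality give, with the normalized measure in $\phi$,
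\[
|Z_\pm(0)|\le\big((1+\delta)N+1\big)^{1/2}\|Z_\pm\|_{L^2}+o(1).
\]
As $\|W\|_{L^2}^2\ge\|Z_+\|_{L^2}^2+\|Z_-\|_{L^2}^2$ and $\delta$ is arbitrary, $\liminf2N\|W\|_{L^2}^2\ge d_s^2$.

For the upper bounds, choose $\nu$ constant on $\B$, with $\nu=0$ or $|\nu|<s/2$. The number $|m_0(\sigma)|=|m_0(\mu_0)-\pi\nu|$ can be made arbitrarily close to $d_s$. Proposition \ref{prop:constr} with $r=1$, together with $|\xi||D_n(|\xi|/\rho)|\le C/n$, gives
\[
|W|\le|m_0(\sigma)|\,|D_n(|\xi|/\rho)|+O(1/N).
\]
Since $|D_n|\le1$, this settles $p=\infty$. For a single frequency, $|\xi|/\rho=|\sin\phi|$, and the mean square of $D_n(\sin\phi)$ is $1/(2n+1)\sim1/((1-\delta)N)$. Letting $\delta\to0$ settles $p=2$.
\end{proof}

\subsection{Consequences for neural networks}

The lower bound applies to any reconstruction map whose output is controlled by its input, regardless of its architecture and training.

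\begin{cor}\label{cor:nn}
Let $h_\epsilon$ map data $\Lambda=(\Lambda^\omega)_{\omega\in\W}$ to isotropic perturbations, with
\[
\|h_\epsilon(\Lambda)\|\le L_\epsilon\max_{\omega\in\W}\|\Lambda^\omega\|_{L^\infty},\qquad L_\epsilon\to\infty,\qquad L_\epsilon=o(\epsilon^{-1/2}).
\]
Let $\f_\epsilon$ be the output of $h_\epsilon$ on the data of $\epsilon\f_0$, and suppose that $m_k(\mu_0)\ne0$. Then there is $c>0$ such that, for every $\omega\in\W$ and small $\epsilon$,
\[
\|W^\omega_\epsilon\|_{L^2}\ge c\Big(\frac{\log\log L_\epsilon}{\log L_\epsilon}\Big)^{k+\frac12}\quad\mbox{and}\quad
\max_{\zeta\in\mathbb{S}}|W^\omega_\epsilon(\zeta,\zeta)|\ge\Big|\int_\B\mu_0\dd y\Big|-o(1).
\]
\end{cor}

\begin{proof}
By \eqref{eqn:born}, $\f_\epsilon\in\I_\tau$ with $\tau=CL_\epsilon\epsilon$. Thus \eqref{eqn:regime} holds with $M=CL_\epsilon$ and $s=0<s_k$, and \eqref{eqn:lowerp} gives the first estimate. By \eqref{eqn:Wexp} with $s=0$ and by \eqref{eqn:Ffwd}, the residual at $\hat x=\zeta=e^{i\theta}$ is a constant plus $\re(m_0(\mu_0)e^{-2i\theta})+o(1)$. This gives the second.
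\end{proof}

\begin{remark}
The corollary covers every fixed Lipschitz network that maps zero data to the zero perturbation, in particular the linear networks constructed in \cite[Section 3]{Zhou}. Outputs on a square are included by rescaling a disc that contains it. For a fixed network, $L_\epsilon$ may grow arbitrarily slowly, so the normalized residual stays bounded away from zero as $\epsilon\to0$ unless all moments of $\mu_0$ vanish. Corollaries \ref{cor:forward} and \ref{cor:nn} agree with the forward scattering errors reported in \cite[Section 5.5]{Zhou}. Those experiments use a fixed contrast, so the agreement is only qualitative.
\end{remark}

\subsection{Examples with infinitely many steps}

\begin{prop}\label{prop:generic}
{\rm(i)} Let $\mu_0$, extended by zero, be radially symmetric about $y_0\in\B$, with $m_0(\mu_0)\neq0$. Then
\[
s_0=\frac{2|m_0(\mu_0)|}{\pi},\qquad s_\infty=\frac{s_0}{(1-|y_0|^2)^2}.
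\]
If $y_0\ne0$, the sequence $(s_k)$ takes infinitely many values.

{\rm(ii)} Let $\mathcal{X}$ be $L^\infty(\B)$, or the Banach space of $C^1$ functions supported in $\overline{\B_R}$ for a fixed $R\in(0,1)$. The set of $\mu_0\in\mathcal{X}$ with $0<s_0<s_1<s_2<\cdots$ is a dense $G_\delta$ set.
\end{prop}

\begin{proof}
(i) By the mean value property, $\int\mu_0q\dd y=m_0(\mu_0)q(y_0)$. Let $\psi$ be a conformal automorphism of $\B$ with $\psi(0)=y_0$. For $q$ holomorphic and integrable on $\B$, the mean value inequality for $(q\circ\psi)(\psi')^2$ reads
\[
\pi(1-|y_0|^2)^2|q(y_0)|\le\|q\|_{L^1(\B)}.
\]
Equality holds exactly when $(q\circ\psi)(\psi')^2$ is constant, that is, when $q$ is a multiple of $(1-\bar y_0y)^{-4}$. This function is a uniform limit of polynomials, which gives $s_\infty$. If $y_0\ne0$, it is not a polynomial. Since the maximum in \eqref{eqn:sk} is attained, $s_k<s_\infty$ for all $k$.

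(ii) Each $s_k$ is a continuous seminorm on $\mathcal{X}$, so the set $\{s_k>s_{k-1}\}$ is open. By Baire's theorem it suffices to prove that it is dense.

We claim that, for given $m_0,\dots,m_{k-1}$, at most one value of $m_k$ yields $s_k=s_{k-1}$. If $s_{k-1}=0$, this value is zero. Otherwise choose $q$ with $\deg q\le k-1$, $\|q\|_{L^1(\B)}=1$ and $\int\mu_0q\dd y=s_{k-1}/2$. This choice depends only on the given moments. If $s_k=s_{k-1}$, the function $\nu$ of Lemma \ref{lem:HB}(i) satisfies $\int\nu q\dd y=\|\nu\|_{L^\infty}\|q\|_{L^1}$. Hence $\nu=\frac12s_{k-1}\bar q/|q|$ almost everywhere, which determines $m_k(\mu_0)=m_k(\nu)$ and proves the claim.

Now let $\chi\ge0$ be a nonzero smooth radial function in $\mathcal{X}$. Adding a small multiple of $\bar y^k\chi$ to $\mu_0$ changes $m_k$ and no other moment. This gives density.
\end{proof}

\section{Concluding remarks}\label{sec:conc}

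For a weakly anisotropic planar medium, the best isotropic fit to the far-field data is governed by the holomorphic moments of the anisotropy. Contrasts with $\epsilon\ll\tau\ll\sqrt\epsilon$ gain only a logarithmic factor, whose exponent is set by the first nonzero moment. At $\tau\asymp\sqrt\epsilon$, laminates cancel the moments one after another. Under the regularity assumption of Theorem \ref{thm:zero}, the infimum of the misfit reaches zero at $\tau^2=(s_\infty+o(1))\epsilon$.

The results concern the limit $\epsilon\to0$ with fixed frequencies and a fixed support. We have not determined the exact rate when $s$ equals a positive threshold, and we do not claim that the zero infimum in Theorem \ref{thm:zero} is attained. The constructions use arbitrarily fine layers. For outputs on a prescribed pixel grid the lower bounds remain valid, but the best misfit is left open.

\appendix
\section{Auxiliary estimates}\label{app:estimate}

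The first lemma says that a residual behaves like a trigonometric polynomial of degree $N$ in $\phi$.

\begin{lemma}\label{lem:bern}
Let $W=[T]$ with $\|T\|\le3M$, write $W(\theta,\phi)=\sum_{j\in\mathbb{Z}}W_j(\theta)e^{ij\phi}$, and let $N=\log M/\log\log M$. Fix $\delta>0$, $l\ge0$ and $J\ge2$. Then, as $M\to\infty$ and uniformly in $T$,
\begin{align}
\sup_\theta\sum_{|j|>(1+\delta)N}|j|^l\,|W_j(\theta)|&\to0,\label{eqn:tail}\\
|\ell_l(W)|&\le CN^{l+1}\|w_N^JW\|_{L^1}+o(1),\label{eqn:bern}
\end{align}
where $C$ depends only on $l$ and $J$.
\end{lemma}

\begin{proof}
For $\zeta=(\cos\alpha,\sin\alpha)$, the vector $U_\zeta\in\mathcal{H}$ is an entire function of $\alpha$ with norm at most $\exp(Ce^{|\im\alpha|})$. Hence $|W(\theta,\phi+it)|\le3M\exp(Ce^{|t|})$. Shifting the contour to $|t|=\log|j|$ gives $|W_j(\theta)|\le3M(C/|j|)^{|j|}$ for $j\neq0$. The sum in \eqref{eqn:tail} is therefore at most $CM(C/N)^{(1+\delta)N}=M^{-\delta+o(1)}$.

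Choose $\chi\in C_c^\infty(\mathbb{R})$ with $0\le\chi\le1$ and $\chi=1$ on $[-2,2]$, and let $K_N(\phi)=\sum_j\chi(j/N)(ij)^le^{-ij\phi}$. By \eqref{eqn:tail},
\[
\partial_\phi^lW(\theta,0)=\frac1{2\pi}\int_{-\pi}^{\pi}W(\theta,\phi)K_N(\phi)\dd\phi+o(1)
\]
uniformly in $\theta$. By Poisson summation, $K_N(\phi)=N^{l+1}\sum_j\Psi(N(\phi+2\pi j))$, where the Schwartz function $\Psi$ is the Fourier transform of $(it)^l\chi(t)$. For $|\phi|\le\pi$ this gives
\[
|K_N(\phi)|\le CN^{l+1}(1+N|\phi|)^{-J}\le CN^{l+1}w_N^J,
\]
because $|\hat x-\zeta|\le2|\phi|$. Integration in $\theta$ proves \eqref{eqn:bern}.
\end{proof}

The remaining two lemmas produce the scalar perturbation in Proposition \ref{prop:constr}. For a polynomial $P$, let $|P|_1$ be the sum of the absolute values of its coefficients.

\begin{lemma}\label{lem:moment}
Let $P(\xi_1,\xi_2)$ be a polynomial of degree at most $d$, where $d\ge1$, with $|P|_1\le A^d$. Then there is a complex $g\in L^\infty(\B)$ such that
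\[
\|g\|_{L^\infty}\le C^d\,d!\qquad\mbox{and}\qquad|\hat g(\xi)-P(\xi)|\le C^d/d!\quad\mbox{for }|\xi|\le\rho,
\]
where $C$ depends only on $A$ and $\rho$.
\end{lemma}

\begin{proof}
On polynomials in $(y_1,y_2)$ of degree at most $2d$, define a linear functional by $\lambda(y^\alpha)=i^{|\alpha|}\partial^\alpha P(0)$. Then $|\lambda(y^\alpha)|\le A^dd!$. Let $L_\alpha$, $|\alpha|\le2d$, be the orthonormal products of Legendre polynomials on the square $[-\frac12,\frac12]^2\subset\B$. They form a basis of this space, and $|L_\alpha|_1\le C^d$.

Put $g=\sum_\alpha\lambda(L_\alpha)L_\alpha$ on the square and $g=0$ elsewhere. Then $\|g\|_{L^\infty}\le C^dd!$, and $\int gy^\alpha\dd y=\lambda(y^\alpha)$ for $|\alpha|\le2d$. So $P$ is the Taylor polynomial of $\hat g$ of order $2d$. The remainder is at most $\|g\|_{L^1}\rho^{2d+1}/(2d+1)!$, and the claim follows from $(2d)!\ge(d!)^2$.
\end{proof}

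\begin{lemma}\label{lem:approx}
Fix $\sigma\in L^\infty(\B)$ and an integer $r\ge1$, and let $D_n$ and $H_\sigma$ be as in \eqref{eqn:Dn}. There are real functions $g_n\in L^\infty(\B)$ with $\|g_n\|_{L^\infty}\le n^{(2r+o(1))n}$ as $n\to\infty$ such that, for all $\omega\in\W$ and uniformly on $\mathbb{S}\times\mathbb{S}$,
\[
|F^\omega(0,\sigma,0)-F^\omega(0,0,g_n)|\le H_\sigma(|\xi|)\,|D_n(|\xi|/\rho)|^r+O(n^{-\infty}).
\]
\end{lemma}

\begin{proof}
Since $\xi\cdot y=\frac12(\xi\bar y+\bar\xi y)$, we have
\[
\hat\sigma(\xi)=\sum_{j,l\ge0}c_{jl}\,\xi^j\bar\xi^l,\qquad c_{jl}=\frac{(-i/2)^{j+l}}{j!\,l!}\int_\B\sigma\,\bar y^jy^l\dd y.
\]
Let $P_1$ be the sum of the terms with $j+l\le\lceil\sqrt n\rceil$, and let $P_0$ be the part of $P_1$ with $j=0$. For $|\xi|\le\rho$ we have $\hat\sigma-P_1=O(n^{-\infty})$ and $|P_0(\xi)|\le H_\sigma(|\xi|)$.

The function $D(\xi)=D_n(|\xi|/\rho)^r$ is a polynomial in $\xi\bar\xi$ with constant term $1$. Both $P_1-P_0$ and $1-D$ are thus divisible by $\xi$, and
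\[
P=\frac{\bar\xi}{\xi}\,(P_1-P_0D)
\]
is a polynomial in $(\xi,\bar\xi)$ of degree at most $d=2rn+\lceil\sqrt n\rceil$.

We check that $|P|_1\le C^d$. We have $D_n(t)=(-1)^nT_{2n+1}(t)/((2n+1)t)$, where the Chebyshev polynomials satisfy $|T_j|_1\le3^j$. The norm $|\cdot|_1$ is submultiplicative, and $\sum|c_{jl}|\le e\|\sigma\|_{L^1}$. This gives the bound in the variables $(\xi,\bar\xi)$, and passing to $(\xi_1,\xi_2)$ costs at most a factor $2^d$.

Lemma \ref{lem:moment} now gives $g$ with $\|g\|_{L^\infty}\le C^dd!=n^{(2r+o(1))n}$ and
\[
\Big|\frac{\bar\xi}{\xi}\,\hat\sigma(\xi)-\hat g(\xi)\Big|\le H_\sigma(|\xi|)\,|D(\xi)|+O(n^{-\infty}),\qquad0<|\xi|\le\rho.
\]
Put $g_n=\re g$, so that $\hat g_n(\xi)=\frac12\big(\hat g(\xi)+\overline{\hat g(-\xi)}\big)$. Applying the last estimate at $\xi$ and at $-\xi$ and using \eqref{eqn:Fxi}, we obtain the assertion for $\hat x\ne\zeta$. It extends to $\hat x=\zeta$ because the Born data are continuous on $\mathbb{S}\times\mathbb{S}$.
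\end{proof}

\end{document}
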